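# Arc Search over Symmetric Cones: A Curvature Bound for Every Order and Sharp Iteration Exponents for Gaussian Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We analyze a predictor-corrector interior-point algorithm for strictly feasible monotone linear complementarity problems over a symmetric cone of rank $r$. The algorithm uses Nesterov–Todd scaling, starts and stays in a Frobenius neighborhood of the central path, and searches along a Taylor arc of fixed order $k$ or along an ellipse ($k=2$). We bound its iteration count in terms of the first derivative of the central path alone, with a constant depending only on $k$. The bound never exceeds $O(\sqrt r\log\varepsilon^{-1})$. We then consider Gaussian conic programs whose central path starts at the identity, with the ratio of constraints to dimension bounded away from 0 and 1. The cone is the semidefinite cone or a product of cones of bounded dimension. For accuracies $\exp(-r^{1/(32k+32)})\le\varepsilon\le1/2$, the expected iteration count is $\Theta(r^{1/(2k+2)})$. With probability tending to one, this order is optimal among all trajectories in a Frobenius neighborhood whose pieces lie in $k$-dimensional affine subspaces. In particular, ellipses take $\Theta(r^{1/6})$ iterations where straight lines need $\Omega(r^{1/4})$.

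**Keywords:** linear complementarity problem, symmetric cone, arc search, curvature integral, average-case complexity.

**AMS Subject Classification:** 90C33; 90C51; 60D05.

## 1 Introduction

Consider a Euclidean Jordan algebra (EJA) $(\mathcal V,\circ)$ of dimension $n$ and rank $r$, with cone of squares $\mathcal K$ and inner product $\langle x,s\rangle=\operatorname{tr}(x\circ s)$. Let $\mathcal A\subset\mathcal V\times\mathcal V$ be an $n$-dimensional affine subspace whose direction space $\mathcal L$ is monotone, that is, $\langle\Delta x,\Delta s\rangle\ge0$ on $\mathcal L$. The monotone symmetric cone linear complementarity problem (SCLCP) asks for
$$(x,s)\in\mathcal A\cap(\mathcal K\times\mathcal K),\qquad x\circ s=0.\tag{1.1}$$
This covers the standard form $s=Mx+q$ and the optimality conditions of linear, second-order cone and semidefinite optimization.

Interior-point methods for (1.1) go back to Faybusovich [5], and Schmieta and Alizadeh [13] developed the general analysis over symmetric cones. Yang [20, 21] proposed to follow the central path along ellipses instead of lines. Taylor arcs had been studied by Monteiro, Adler and Resende [10]. Pirhaji, Zangiabadi, Mansouri and Amin [12] combined ellipses with the wide neighborhood of Ai and Zhang [1] and obtained $O(\sqrt r\log\varepsilon^{-1})$ iterations for monotone SCLCPs. Recent work includes a one-factorization arc search [19] and locally superlinear higher-order methods [9].

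The motivation in [12] is that an arc permits longer steps than a line. Yet the global bounds in these papers are no better than the bound for lines. It is therefore natural to ask on which problems arcs help, and by how much.

For lines there is a classical answer. The iteration count is governed by the curvature integral of Sonnevend, Stoer and Zhao [14], extended to symmetric cones in [7]. Its integrand is $\|y\|_F^{1/2}$, where $y$ is the Jordan product of the scaled primal and dual tangents of the path. Mizuno, Todd and Ye [8] argued heuristically that the typical count grows like $r^{1/4}$. For Todd's Gaussian linear programs [18], Ye [22] proved a bound of $O(\sqrt r\log r)$.

For arcs the difficulty is that monotonicity controls higher derivatives only in Frobenius norm. A second derivative concentrated on one eigenvalue can cancel the advantage of the ellipse at that point. We show that such concentration cannot persist along the path unless $y$ is itself concentrated. Our results, for each fixed order $k$, are as follows.

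1. On every monotone SCLCP, given a start near the central path, arcs of order $k$ reduce the path parameter $\mu$ by a constant factor in
$$O\Big(\Big[1+\int\big(\operatorname{tr}y^2+\operatorname{tr}|y|^{k+1}\big)\frac{d\mu}{\mu}\Big]^{1/(2k+2)}\Big)$$
iterations. The integral is over a constant-factor range of $\mu$, and the implied constant depends only on $k$ (Theorem 1).
2. Consider the Gaussian model of Section 5, which has proportionally many constraints and a semidefinite cone or a product of cones of bounded dimension. The expected total count is $O(r^{1/(2k+2)})$ whenever $\log\varepsilon^{-1}\le r^{1/(32k+32)}$ (Theorem 2).
3. In that model, with probability tending to one, every trajectory in a Frobenius neighborhood needs $\Omega(r^{1/(2k+2)})$ pieces to halve $\mu$, if each piece lies in a $k$-dimensional affine subspace (Theorem 3).

For $k=1$ the exponent is the one anticipated in [8]. Our main concern is $k\ge2$.

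The algorithm has the predictor-corrector form of [8, 21] and differs from that of [12]. Each iteration solves $k+1$ linear systems. Methods with a nonlinear inner solver, such as the long-step linear programming algorithm of Jiang, Kyng and Zöcklein [6], are outside this model.

The first result adapts the interpolation technique of Gagliardo and Nirenberg [11]. The second uses a Kac–Rice type change of variables. It gives a density form of the scalar reductions familiar from conic integral geometry [2] and Gaussian comparison [17].

Section 2 collects facts on EJAs, and Section 3 describes the arcs and the algorithm. Section 4 treats arbitrary problems and Section 5 random ones. Section 6 concludes.

## 2 Preliminaries

We refer to [4] for background. Write $L_xz=x\circ z$ and $Q_x=2L_x^2-L_{x^2}$, and let $e$ be the identity. Every $x$ has a spectral decomposition $x=\sum_i x_ic_i$ with an orthonormal Jordan frame $c_1,\dots,c_r$, and we put $\phi(x)=\sum_i\phi(x_i)c_i$.

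Let $\|x\|_p$ be the $\ell_p$-norm of the eigenvalues, so that $\|x\|:=\|x\|_2$ is the Frobenius norm. For operators on $\mathcal V$, we write $\operatorname{Tr}$, $\|\cdot\|$ and $\|\cdot\|_{HS}$ for the trace, operator norm and Hilbert–Schmidt norm. Hölder's inequality holds in every EJA [16]:
$$\|x\circ z\|_p\le\|x\|_{p_1}\|z\|_{p_2},\qquad 1/p=1/p_1+1/p_2,\quad p,p_1,p_2\in[1,\infty].\tag{2.1}$$

The frame of $x$ gives the orthogonal Peirce decomposition $\mathcal V=\bigoplus_{i\le j}\mathcal V_{ij}$, with $\mathcal V_{ii}=\mathbb Rc_i$. On $\mathcal V_{ij}$, the operators $L_x$ and $Q_x$ multiply by $(x_i+x_j)/2$ and $x_ix_j$. If $\phi$ is $C^1$, so is $x\mapsto\phi(x)$, and its derivative multiplies $\mathcal V_{ij}$ by the divided difference of $\phi$ at $x_i,x_j$ [15].

For $x,s\in\operatorname{int}\mathcal K$ and real $\mu$, we have [13, Lemma 30]
$$\|Q_{x^{1/2}}s-\mu e\|\le\|x\circ s-\mu e\|.\tag{2.2}$$
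Finally, every linear automorphism $G$ of $\mathcal K$ satisfies $(Gx)^{-1}=(G^*)^{-1}x^{-1}$ and factors as
$$G=Q_{(Ge)^{1/2}}\,O,\tag{2.3}$$
where $O$ is an automorphism of the algebra.

## 3 Central path and its approximation by arcs

Assume that $\mathcal F^0=\mathcal A\cap\operatorname{int}(\mathcal K\times\mathcal K)$ is nonempty. For every $\mu>0$ there is a unique $(x(\mu),s(\mu))\in\mathcal F^0$ with $x\circ s=\mu e$, and it depends smoothly on $\mu$ [5]. Along this central path define
$$d_x=\mu\,Q_{x^{-1/2}}\frac{dx}{d\mu},\qquad d_s=Q_{x^{1/2}}\frac{ds}{d\mu},\qquad y(\mu)=d_x\circ d_s .$$
Since $d_x+d_s=e$ and $\langle d_x,d_s\rangle\ge0$,
$$\|y\|_1\le\|d_x\|\|d_s\|\le r/2.\tag{3.1}$$
For $0<\beta<1$, the Frobenius neighborhood is
$$\mathcal N(\beta)=\{(x,s,\mu):(x,s)\in\mathcal F^0,\ \|Q_{x^{1/2}}s-\mu e\|\le\beta\mu\}.$$

A scaling $(x,s)\mapsto\mu^{-1/2}(G^{-1}x,G^*s)$, with $G$ an automorphism of $\mathcal K$, divides the path parameter by $\mu$. It preserves monotonicity, the central path and the neighborhoods. The Nesterov–Todd (NT) scaling takes a given point of $\mathcal N(\beta)$ to $(v,v,1)$, where $\|v^2-e\|\le\beta$. Let $\tilde{\mathcal L}$ be the scaled direction space. On any monotone subspace,
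$$\|\Delta x\|^2+\|\Delta s\|^2\le\|\Delta x+\Delta s\|^2.\tag{3.2}$$
Hence there are unique pairs $(x^{[j]},s^{[j]})\in\tilde{\mathcal L}$ with
$$x^{[1]}+s^{[1]}=-v,\qquad v\circ(x^{[j]}+s^{[j]})=-\sum_{i=1}^{j-1}x^{[i]}\circ s^{[j-i]}\quad(j\ge2).\tag{3.3}$$
The *Taylor arc of order $k$* is $\tilde x(t)=v+\sum_{j=1}^kt^jx^{[j]}$. The *ellipse*, to which we assign $k=2$, is
$$\tilde x(t)=v+x^{[1]}\sin\alpha+2x^{[2]}(1-\cos\alpha),\qquad t=\sin\alpha .$$
In both cases $\tilde s(t)$ is defined likewise.

### 3.1 Arc search algorithm

**Algorithm 1.**

- Input: an order $k\ge1$, an accuracy $\varepsilon\in(0,1/2]$ and $(x^0,s^0,\mu^0)\in\mathcal N(1/4)$.
- Step 1: Stop if $\mu\le\varepsilon\mu^0$.
- Step 2: Apply the NT scaling and solve (3.3) for $j\le k$.
- Step 3: Find the largest $\bar t\le1/2$ such that $(\tilde x(t),\tilde s(t),1-t)\in\mathcal N(1/2)$ for all $t\in[0,\bar t]$. Move to the point with $t=\bar t$.
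- Step 4: Apply the NT scaling at the new point, and add the pair $(\Delta x,\Delta s)\in\tilde{\mathcal L}$ with $\Delta x+\Delta s=v^{-1}-v$.
- Step 5: Undo the scalings, so that $\mu$ becomes $(1-\bar t)\mu$, and return to Step 1.

The upper bounds below remain valid if Step 3 halves $t$, starting from $1/2$, until the point lies in $\mathcal N(1/2)$.

## 4 Complexity analysis of the algorithm

Put $\nu=2k+2$. In this section $C$ and $c$ denote positive constants that depend only on $k$ and may change from line to line.

### 4.1 Technical lemmas

The first two lemmas are standard.

**Lemma 1.** *The segment in Step 4 lies in $\mathcal N(1/2)$ and ends in $\mathcal N(1/4)$.*

*Proof.* By (3.2), $\|\Delta x\circ\Delta s\|\le\frac12\|v^{-1}-v\|^2\le\frac14$. Thus, for $t\in[0,1]$,
$$\|(v+t\Delta x)\circ(v+t\Delta s)-e\|\le(1-t)/2+t^2/4 .$$
The product is interior, so neither factor reaches the boundary of $\mathcal K$. Now apply (2.2). $\square$

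**Lemma 2.** *In the NT scaling of a point of $\mathcal N(\beta)$, the central point $(x_*,x_*^{-1})$ with parameter 1 satisfies $\|x_*-e\|+\|x_*^{-1}-e\|\le C_\beta$, where $C_\beta$ depends only on $\beta$.*

*Proof.* Expanding $\langle x_*-v,x_*^{-1}-v\rangle\ge0$ gives
$$\langle v,x_*+x_*^{-1}-2e\rangle\le\|v-e\|^2\le\beta^2 .$$
The eigenvalues of $v$ are at least $\sqrt{1-\beta}$. Hence the eigenvalues $\lambda_i$ of $x_*$ satisfy $\sum_i(\lambda_i-1)^2/\lambda_i\le\beta^2/\sqrt{1-\beta}$, which implies the claim. $\square$

To compare derivatives at different points, we use a scaling that moves with the path. Let $\tau=\log\mu$, let primes denote derivatives in $\tau$, and put $\bar x=x(\mu)/\sqrt\mu$. Define $G(\tau)$ and $w(\tau)$ by
$$G'=GL_w,\qquad w=G^{-1}\bar x',\qquad G(0)=Q_{x(1)^{1/2}}.\tag{4.1}$$
Since $L_w$ belongs to the Lie algebra of the automorphism group of $\mathcal K$, the solution stays in that group. Also $(Ge)'=\bar x'$, so $Ge=\bar x$. By (2.3), the solution exists for all $\tau$. Set
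$$X_j=\mu^{j-1/2}G^{-1}\frac{d^jx}{d\mu^j},\qquad S_j=\mu^{j-1/2}G^*\frac{d^js}{d\mu^j}.$$
Then $X_0=S_0=e$, $\langle X_j,S_j\rangle\ge0$, and
$$X_{j+1}=X_j'+w\circ X_j-(j-\tfrac12)X_j,\qquad S_{j+1}=S_j'-w\circ S_j-(j-\tfrac12)S_j.\tag{4.2}$$
In particular $X_1=e/2+w$ and $S_1=e/2-w$. By (2.3), the element $X_1\circ S_1=e/4-w^2$ has the same eigenvalues as $y$, and in this section we call it $y$. Then
$$X_2=w'-y,\qquad S_2=-w'-y,\qquad y'=-2w\circ w'.$$

Assign weight 1 to $w$, weight 2 to $y$, and weight $i+1$ to $w^{(i)}$. A *monomial* is a Jordan product of such factors, bracketed in any way, with at least one factor other than $w$. Its weight is the sum of the weights of its factors. Induction on (4.2) shows that, for $j\ge2$,
$$X_j-w^{(j-1)}\ \text{ and }\ S_j+w^{(j-1)}\tag{4.3}$$
are linear combinations, with universal coefficients, of monomials of weight at most $j$ that do not contain $w^{(j-1)}$.

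Define
$$\varphi_k=\operatorname{tr}y^2+\operatorname{tr}|y|^{k+1},\qquad E_{i,l}=\operatorname{tr}\big|w^{(i)}\big|^{(2l+2)/(i+1)}\quad(1\le i\le l),$$
$$\kappa=\Big(1+\varphi_k+\sum_{i=1}^{k-1}\sum_{l=i}^kE_{i,l}\Big)^{1/\nu}.$$

**Lemma 3.** *A monomial of weight $d$ containing no $w^{(i)}$ with $i\ge k$ has Frobenius norm at most $C\kappa^{\max\{d,k+1\}}$. Moreover,*
$$E_{k,k}=\|w^{(k)}\|^2\le C\kappa^\nu,\qquad \|X_j\|_\infty+\|S_j\|_\infty\le C\kappa^j\quad(j\le k).\tag{4.4}$$

*Proof.* Split $w=w_\le+w_>$ according to whether an eigenvalue has modulus at most 1. For $1\le l\le k$,
$$\operatorname{tr}|w_>|^{2l+2}\le C\operatorname{tr}|y|^{l+1}\le C\varphi_k .$$
Expand the monomial accordingly, and estimate each factor $w_\le$ in $\|\cdot\|_\infty$. The remaining factors have some total weight $l+1$, with $2\le l+1\le d$.

If $l\le k$, apply (2.1) with exponent $(2l+2)/j$ for a factor of weight $j$. That factor contributes at most $C\kappa^{\nu j/(2l+2)}$, and the product is at most $C\kappa^{k+1}$.

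If $l>k$, a factor of weight $j$ has $p$-norm at most $C\kappa^j$ for every $p\ge\nu/j$. Such exponents can be chosen with reciprocals summing to $1/2$, which gives the bound $C\kappa^{l+1}$.

By (3.2), $\|X_{k+1}\|\le\|X_{k+1}+S_{k+1}\|$. The term $w^{(k)}$ cancels on the right by (4.3), so $\|w^{(k)}\|\le C\kappa^{k+1}$. Finally, each factor of weight $i$ in $X_j$ or $S_j$, $j\le k$, has $\infty$-norm at most $C\kappa^i$. $\square$

The next lemma is the main step. It removes all higher derivatives from $\kappa$ after integration.

**Lemma 4.** *For any $\tau_0$, let $F=1+\int_{\tau_0-2}^{\tau_0+2}\varphi_k\,d\tau$. Then $\int_{\tau_0-1}^{\tau_0+1}\kappa^\nu d\tau\le CF$.*

*Proof.* Take a smooth $\chi$ with $0\le\chi\le1$ and $|\chi'|\le2$, equal to 1 on the smaller interval and supported in the larger one. It suffices to prove, by induction on $k$, that
$$J_i:=\int\chi^{2k}E_{i,k}\le CF\qquad(1\le i\le k).$$
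For $k=1$ this follows from (4.4). Let $k\ge2$. Since $\varphi_l\le2\varphi_k$, the induction hypothesis gives $\int\chi^{2k-2}E_{i,l}\le CF$ for $l<k$. Put $b_0=1$ and $b_i=1+J_i/F$. Then (4.4) yields
$$b_k\le C\max_{i<k}b_i.\tag{4.5}$$

Fix $1\le i<k$. Put $a=w^{(i)}$, $p=\nu/(i+1)>2$ and $\phi(\lambda)=|\lambda|^{p-2}\lambda$. Integration by parts gives
$$J_i=-\int\chi^{2k}\big\langle(\phi(a))',w^{(i-1)}\big\rangle-2k\int\chi^{2k-1}\chi'\big\langle\phi(a),w^{(i-1)}\big\rangle .$$
Let $\alpha_1=\frac{k+1-i}{i+1}$ and $\alpha_2=\frac{k-1-i}{i+1}$, so that $\alpha_1+\alpha_2=p-2$. With $|a|^0=e$, set
$$U=\big\||a|^{\alpha_1}\circ w^{(i-1)}\big\|,\qquad V=\big\||a|^{\alpha_2}\circ w^{(i+1)}\big\|.$$

Consider a Peirce space of $a$, and let $\lambda$ be the larger modulus of its two eigenvalues. There the derivative of $\phi$ multiplies by at most $(p-1)\lambda^{p-2}$, while $L_{|a|^\alpha}$ multiplies by at least $\lambda^\alpha/2$. The Cauchy–Schwarz inequality therefore gives
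$$\big|\langle(\phi(a))',w^{(i-1)}\rangle\big|\le4(p-1)UV .$$
Since $2\alpha_2+2=2k/(i+1)$, it also gives $|\langle\phi(a),w^{(i-1)}\rangle|\le U E_{i,k-1}^{1/2}$. Hence
$$J_i\le C\Big(\int\chi^{2k}U^2\Big)^{1/2}\Big(F+\int\chi^{2k}V^2\Big)^{1/2}.$$

By (2.1),
$$V\le E_{i,k}^{(k-1-i)/\nu}E_{i+1,k}^{(i+2)/\nu},\qquad U\le E_{i,k}^{(k+1-i)/\nu}E_{i-1,k}^{i/\nu},$$
where the second estimate is for $i\ge2$. For $i=1$, splitting $w$ as in Lemma 3 gives $U\le CE_{1,k}^{k/\nu}\varphi_k^{1/\nu}+E_{1,k-1}^{1/2}$. In both cases, Hölder's inequality in $\tau$ yields
$$b_i\le C\,b_i^{(2k-2i)/\nu}\,b_{i-1}^{i/\nu}\,b_{i+1}^{(i+2)/\nu}.$$

Thus $\gamma_i=(i+1)\log b_i$ satisfies $\gamma_0=0$ and $2\gamma_i\le\gamma_{i-1}+\gamma_{i+1}+C$. It follows that $\gamma_i\le(i/k)\gamma_k+C$, and so $b_i\le Cb_k^{1-1/k^2}$ for $i<k$. Together with (4.5), this bounds $b_k$ and then every $b_i$. $\square$

### 4.2 Convergence analysis

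**Lemma 5.** *The step size at a point $(x,s,\mu)\in\mathcal N(1/4)$ satisfies $\bar t\ge c/\kappa$, where $\kappa$ is evaluated at $\log\mu$.*

*Proof.* By (2.3), there is an algebra automorphism $O$ such that
$$\big(Q_{x_*^{1/2}}OX_j,\ Q_{x_*^{-1/2}}OS_j\big)\in\tilde{\mathcal L}\qquad(j\ge1).$$
If $\|a-e\|\le C$, then (2.1) gives $\|Q_az-z\|\le C\|z\|_\infty$ for all $z$. By Lemmas 2 and 3, for $j\le k$ the pair
$$(\hat x^{[j]},\hat s^{[j]})=\frac{(-1)^j}{j!}(OX_j,OS_j)$$
is therefore within Frobenius distance $C\kappa^j$ of $\tilde{\mathcal L}$. These pairs satisfy the equations (3.3) with $v=e$, because they are the Taylor coefficients of a scaled central path. We claim that
$$\|x^{[j]}-\hat x^{[j]}\|+\|s^{[j]}-\hat s^{[j]}\|\le C\kappa^j\qquad(j\le k).\tag{4.6}$$

Let $\delta_j=x^{[j]}+s^{[j]}-\hat x^{[j]}-\hat s^{[j]}$. By (3.2), it suffices to show $\|\delta_j\|\le C\kappa^j$. We have $\delta_1=e-v$, and for $j\ge2$,
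$$v\circ\delta_j=(e-v)\circ(\hat x^{[j]}+\hat s^{[j]})-\sum_{i=1}^{j-1}\big(x^{[i]}\circ s^{[j-i]}-\hat x^{[i]}\circ\hat s^{[j-i]}\big).$$
The right side has norm at most $C\kappa^j$ by induction and (4.4). Since $\|L_v^{-1}\|\le2$, (4.6) follows.

For $1\le i,j\le k$, the product $X_i\circ S_j$ is a combination of monomials of weight at most $i+j$; recall that $X_1\circ S_1=y$. Lemma 3 and (4.6) give
$$\|x^{[j]}\|_\infty+\|s^{[j]}\|_\infty\le C\kappa^j,\qquad\|x^{[i]}\circ s^{[j]}\|\le C\kappa^{\max\{i+j,k+1\}}.$$
For $t\le c/\kappa$, the arc is thus interior and
$$\|\tilde x(t)\circ\tilde s(t)-(1-t)v^2\|\le C(t\kappa)^{k+1}\le1/8 .$$
Indeed, for the Taylor arc only the terms $t^{i+j}x^{[i]}\circ s^{[j]}$ with $i+j>k$ remain. For the ellipse, $2(1-\cos\alpha)=t^2+O(t^4)$, so the same products occur with coefficients $O(t^{i+j})$, together with a term $O(t^4)\,x^{[1]}\circ s^{[1]}$. By (2.2), the point lies in $\mathcal N(1/2)$. $\square$

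**Lemma 6.** *The function $1/\kappa$ is $C$-Lipschitz in $\tau$.*

*Proof.* For $1\le i\le k$ we have $E_{i,i}+E_{i,k}\le C\kappa^\nu$. Hence
$$\|w^{(i)}\|_p\le C\kappa^{\max\{i+1,\nu/p\}}\qquad(p\ge2).$$
Each nonconstant term of $\kappa^\nu$ has the form $\|a\|_p^p$, where $a$ is $y$ or some $w^{(i)}$ with $i<k$, and the weight of $a$ is at most $\nu/p$. The last estimate and $y'=-2w\circ w'$ give $\|a'\|_p\le C\kappa^{1+\nu/p}$. The derivative of $\|a\|_p^p$ is at most $p\|a\|_p^{p-1}\|a'\|_p$ in modulus. Therefore $|(\kappa^\nu)'|\le C\kappa^{\nu+1}$. $\square$

### 4.3 Iteration bound

**Theorem 1.** *On any monotone SCLCP, Algorithm 1 started in $\mathcal N(1/4)$ stops after at most*
$$C\sum_{j=0}^{\lceil\log\varepsilon^{-1}\rceil}\Big[1+\int_{\mu^0\exp(-j-2)}^{\mu^0\exp(-j+2)}\big(\operatorname{tr}y^2+\operatorname{tr}|y|^{k+1}\big)\frac{d\mu}\mu\Big]^{1/(2k+2)}$$
*iterations, where $C$ depends only on $k$.*

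*Proof.* To an iteration starting at $\tau$, attach the interval $[\tau-c/\kappa(\tau),\tau]$, with $c\le1/2$ from Lemma 5. These intervals do not overlap. By Lemma 6, the integral of $\kappa$ over each is bounded below by a positive constant.

Let $\tau_j=\log\mu^0-j$. The number of iterations starting within distance $1/2$ of $\tau_j$ is therefore at most $C\int_{\tau_j-1}^{\tau_j+1}\kappa\,d\tau$. Apply Hölder's inequality and Lemma 4, and sum over $j$. $\square$

**Corollary 1.** *Let $Y=1+\sup\|y\|_\infty$ over the range of $\mu$ in Theorem 1. For fixed $k$, the iteration count is $O\big((rY^k)^{1/(2k+2)}\log\varepsilon^{-1}\big)$. In particular, it is always $O(\sqrt r\log\varepsilon^{-1})$.*

*Proof.* By (3.1), $\varphi_k\le rY^k$ and $Y\le1+r/2$. $\square$

## 5 Complexity analysis for random problems

Fix $\delta\in(0,1/2]$, and suppose that one of the following holds:

- **(a)** every simple factor of $\mathcal V$ has dimension at most $1/\delta$;
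- **(b)** $\mathcal V$ is the algebra of real symmetric $r\times r$ matrices.

Let $\delta n\le m\le(1-\delta)n$ and $\ell=n-m$. For a standard Gaussian map $A:\mathcal V\to\mathbb R^m$, consider
$$\min\{\langle e,x\rangle:Ax=Ae,\ x\in\mathcal K\}.\tag{5.1}$$
For the orthant this is one of Todd's models [18]. The optimality conditions are (1.1) with $\mathcal A=(e+H)\times(e+H^\perp)$, where $H=\ker A$ is a uniformly distributed $\ell$-dimensional subspace. We start at the central point $(e,e,1)$.

"With high probability" (w.h.p.) means with probability $1-O(n^{-A_0})$, where $A_0$ is any fixed number. Constants may now also depend on $\delta$, $A_0$ and the fixed norm exponents. We may assume that $n$ is large. Orthogonal projections are denoted by $\Pi$.

### 5.1 Technical lemmas

Let $E$ be a Euclidean space of dimension $n=\ell+m$. Let $f$ be smooth, with positive definite Hessian, on an open convex set containing $0$. Assume that $\nabla f(0)\ne0$ and that $f$ attains its minimum on every $\ell$-dimensional subspace.

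For a uniformly distributed such subspace $H$, let $u$ be the minimizer. From now on $v$ denotes $-\nabla f(u)\in H^\perp$, and $D=\nabla^2f(u)$. Almost surely $u,v\ne0$. With $\hat u=u/\|u\|$ and $\hat v=v/\|v\|$, define
$$h=\sqrt{m/n}\,\hat u-\sqrt{\ell/n}\,\hat v,\qquad\xi=\sqrt{m/\ell}\;\|v\|/\|u\|.$$
Thus $h$ is the unit vector in the direction of $\xi u-v$. On $E_1=\{u,v\}^\perp$, define the Schur complement $D_1$ by
$$\langle D_1z,z\rangle=\min_{t\in\mathbb R}\langle D(z+tu),z+tu\rangle.$$

**Lemma 7.**

1. *The law of $h$ has density at most $C\sqrt n$ with respect to the uniform law on the unit sphere.*
2. *W.h.p., $|\operatorname{Tr}D(\xi+D)^{-1}-\ell|\le C\sqrt{n\log n}$.*
3. *Given $u$, the subspace $H_1=H\cap E_1$ has a density of $L^2$-norm at most $n$ with respect to the uniform law on $(\ell-1)$-dimensional subspaces of $E_1$.*

*Proof.* Put $a=\sqrt{m/n}$ and $b=\sqrt{\ell/n}$. Regard $v=-\nabla f(u)$ as a function of $u$, and let
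$$\Sigma=\{u:u\neq0,\ v\ne0,\ \langle u,v\rangle=0\}.$$
On $\Sigma$, the vectors $v$ and $Du$ are independent, since $\langle Du,u\rangle>0$. So $\Sigma$ is a hypersurface with normal $v-Du$. The map $(u,H_1)\mapsto\mathbb Ru\oplus H_1$ parametrizes the Grassmannian bijectively, up to a null set.

The map $u\mapsto h$ is injective on $\Sigma$. To see this, let $\bar h=b\hat u+a\hat v$, so that $\hat u=ah+b\bar h$ and $\hat v=-bh+a\bar h$. Two points with the same $h$ satisfy
$$\langle\hat u_1,\hat v_2\rangle=\langle\hat u_2,\hat v_1\rangle=ab(\langle\bar h_1,\bar h_2\rangle-1)\le0 .$$
Hence $\langle u_1-u_2,v_1-v_2\rangle\ge0$, and strict convexity gives $u_1=u_2$.

Next we compare volume elements. Let $H_2$ be the orthogonal complement of $H_1$ in $E_1$, and let $\omega=\langle d\hat u,\hat v\rangle=-\langle d\hat v,\hat u\rangle$. Split the tangent space $\operatorname{Hom}(H,H^\perp)$ of the Grassmannian into its four blocks. Since $\langle dh,\bar h\rangle=\omega$, the volume elements of the Grassmannian and the sphere are
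$$dH=|\omega\wedge\Pi_{H_2}d\hat u\wedge\Pi_{H_1}d\hat v|\,dH_1,\qquad d\mathrm{vol}(h)=|\omega\wedge\Pi_{E_1}(a\,d\hat u-b\,d\hat v)|,$$
where each vector-valued form stands for the wedge product of its coordinates.

The kernel of $\omega$ in $T_u\Sigma$ is $\{v,Du\}^\perp$. On it, $z=\Pi_{E_1}du$ is a linear coordinate and $\Pi_{E_1}dv=-D_1z$. The ratio of the two forms is therefore
$$\frac{\|u\|^{1-m}\|v\|^{1-\ell}\det(D_1|_{H_1})}{\det(a/\|u\|+bD_1/\|v\|)}=a^{1-m}b^{1-\ell}\,\frac{\xi^{m-1}\det(D_1|_{H_1})}{\det(\xi+D_1)},\tag{5.2}$$
where $D_1|_{H_1}$ is the restricted quadratic form.

Let $\lambda_i$ be the eigenvalues of $D_1$, and put $\lambda_I=\prod_{i\in I}\lambda_i$. By the Cauchy–Binet formula, $\det(D_1|_{H_1})=\sum_{|I|=\ell-1}\lambda_I\Delta_I^2$. Here $\Delta_I$ are the normalized Plücker coordinates of $H_1$ in an eigenbasis, and $\mathbb E\Delta_I^2=\binom{n-2}{\ell-1}^{-1}$ for uniform $H_1$.

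Integrating (5.2) over $H_1$ shows that $h$ has density $c_{\ell,m}\pi$ on $h(\Sigma)$, where
$$\pi=\frac{\xi^{m-1}\sum_I\lambda_I}{\prod_i(\xi+\lambda_i)},\qquad c_{\ell,m}=\frac{|S^{\ell-1}||S^{m-1}|}{|S^{n-2}|}\binom{n-2}{\ell-1}^{-1}a^{1-m}b^{1-\ell}.$$
The sphere areas arise from computing the volume of the manifold of triples $(H,\hat u,\hat v)$ in two ways. Stirling's formula gives $c_{\ell,m}\le C\sqrt n$.

Now $\pi$ is the probability that independent Bernoulli variables with means $\lambda_i/(\xi+\lambda_i)$ sum to $\ell-1$. Thus $\pi\le1$, which proves part 1. By Hoeffding's inequality, $\pi\le\exp(-2t^2/n)$ wherever $|\operatorname{Tr}D_1(\xi+D_1)^{-1}-\ell+1|\ge t$. By interlacing, replacing $D_1$ by $D$ changes this trace by at most 2. This proves part 2.

By (5.2), the conditional density of $H_1$ is a convex combination of the functions $\Delta_I^2/\mathbb E\Delta_I^2$. Represent a uniform $H_1$ as the range of a Gaussian matrix $\Gamma$. Then $\det(\Gamma_I)^2=\Delta_I^2\det(\Gamma^T\Gamma)$, with independent factors. Hence
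$$\frac{\mathbb E\Delta_I^4}{(\mathbb E\Delta_I^2)^2}\le\frac{\mathbb E\det(\Gamma_I)^4}{(\mathbb E\det(\Gamma_I)^2)^2}=\prod_{j=1}^{\ell-1}\frac{j+2}j\le n^2 .$$
This proves part 3. $\square$

**Lemma 8.** *Assume (a) or (b). Let $g$ be uniform on the sphere of radius $\sqrt n$ in a subspace $E\subset\mathcal V$ of codimension at most 2. For fixed $p\ge2$, $z\in\mathcal V$ and an operator $R$ with $\|R\|\le1$, w.h.p.*
$$\|Rg\|_p\le C\sqrt{n/r}\;r^{1/p},\qquad\|Rg\|\ge\tfrac12\|R\|_{HS}-C\sqrt{\log n},\qquad|\langle z,g\rangle|\le C\|z\|\sqrt{\log n}.\tag{5.3}$$
*If $E=\mathcal V$ or $E=e^\perp$, then w.h.p. every interval of length $r^{-1/4}$ contains at most $Cr^{3/4}$ eigenvalues of $\sqrt{r/n}\,g$. In case (b), these eigenvalues are also bounded by $C$ w.h.p.*

*Proof.* Up to a factor that w.h.p. lies in $[1/2,2]$, we have $g=\Pi_E\gamma$ with $\gamma$ standard Gaussian. Jensen's inequality gives $\mathbb E\|R\Pi_E\gamma\|_p\le\mathbb E\|\gamma\|_p$. This is at most $C\sqrt{n/r}\,r^{1/p}$, directly in case (a) and by Wigner's moment bound in case (b). Gaussian concentration now gives (5.3).

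Projection onto $e^\perp$ shifts all eigenvalues equally, so for the remaining claims it suffices to consider $\gamma$. In case (a), its components in the simple factors are independent. Within a factor, the trace component is an independent normal shift, so each eigenvalue has bounded density. Apply Hoeffding's inequality to a grid of intervals in $[-r,r]$, which contains all eigenvalues w.h.p.

In case (b), w.h.p. the normalized spectrum is bounded and is within Kolmogorov distance $r^{-1/4}$ of a semicircle law [3]. $\square$

### 5.2 Curvature of the random central path

**Lemma 9.** *In the model (5.1), fix $p\ge2$. For each $\mu\in(0,8]$ with $\mu\ne1$, w.h.p.*
$$\operatorname{tr}|y(\mu)|^p\le Cr\big(\mu^{1/8}+r^{-1/16}\big).$$
*The constants do not depend on $\mu$.*

*Proof.* We work throughout on events of high probability.

*Step 1: the central point.* Apply Lemma 7 to $f(u)=\operatorname{tr}u-\mu\log\det(e+u)$. With $x=x(\mu)$ and $s=s(\mu)$, this gives
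$$u=x-e,\qquad v=s-e,\qquad D=\mu Q_x^{-1}.$$
By Lemma 7(1), the conclusions of Lemma 8 hold for $\sqrt n\,h$.

The elements $x,s,u,v,h$ share a Jordan frame, and subscripts will denote their eigenvalues. Since $s_i=\mu/x_i$ decreases as $x_i$ increases,
$$\sqrt{m/n}\,|\hat u_i-\hat u_j|+\sqrt{\ell/n}\,|\hat v_i-\hat v_j|=|h_i-h_j| .$$
The mean eigenvalue of a unit vector has modulus at most $r^{-1/2}$. Averaging over $j$ and using (5.3), we get
$$\|\hat u\|_{p'}+\|\hat v\|_{p'}\le Cr^{1/p'-1/2}\qquad(p'=4,\ 4p).\tag{5.4}$$
By the Paley–Zygmund inequality, $|\hat u_i|\ge c/\sqrt r$ for at least $cr$ indices. Also, $\langle u,v\rangle=0$ means $\operatorname{tr}x+\operatorname{tr}s=(1+\mu)r$. Consequently
$$\|u\|\le C\sqrt r,\quad\text{and at least }cr\text{ indices have }|\hat u_i|\ge c/\sqrt r\text{ and }x_i\le C.\tag{5.5}$$
The same holds for $v$ and $s$.

*Step 2: the tangent.* Let $\dot x=\mu\,dx/d\mu\in H$ and $\dot s=\mu\,ds/d\mu=s-D\dot x\in H^\perp$. Then $\dot x$ minimizes $\frac12\langle Dz,z\rangle-\langle s,z\rangle$ over $z\in H$.

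Minimizing first along $u$ leaves a strictly convex quadratic on $E_1$ that depends only on $u$. Its Hessian is $D_1$, its minimizer on $H_1$ is $\Pi_{E_1}\dot x$, and its negative gradient there is $\Pi_{E_1}\dot s$. Conditionally on $u$, apply Lemma 7 to this quadratic. Lemma 7(3) transfers events of high probability from a uniform $H_1$ to the actual one. We obtain $\xi_1>0$, $\sigma\ge0$ and real $\alpha_1,\alpha_2$ with
$$\xi_1\dot x-\dot s=\sqrt{\mu\xi_1}\,\zeta,\qquad\zeta=\alpha_1\hat u+\alpha_2\hat v+\sigma g.\tag{5.6}$$
Here $g\in E_1$ has norm $\sqrt n$ and satisfies (5.3) for test objects determined by $u$. If the gradient of the quadratic vanishes at $0$, take $\sigma=0$ and $\xi_1=\xi$ instead.

Write $P(t)=D(t+D)^{-1}$. It multiplies the Peirce space $\mathcal V_{ij}$ of $x$ by $P_{ij}(t)=\mu/(\mu+tx_ix_j)$. By Lemma 7(2) and interlacing,
$$|\operatorname{Tr}P(t)-\ell|\le C\sqrt{n\log n}\qquad(t=\xi,\ \xi_1).\tag{5.7}$$
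Put $P=P(\xi_1)$, $\bar P=I-P$, $B=(P\bar P)^{1/2}$, $b=Be$ and $z=B\zeta$. Solving (5.6) together with $\dot s=s-D\dot x$ gives
$$\xi_1\dot x=\sqrt{\mu\xi_1}\,(b+\bar P\zeta),\quad\dot s=\sqrt{\mu\xi_1}\,(b-P\zeta),\quad d_x=Pe+z,\quad d_s=\bar Pe-z.\tag{5.8}$$

Let $d=\lceil C_1\log n\rceil$, with $C_1$ chosen below. Let $\rho$ be the $d$-th largest eigenvalue of $B$, and let $\tilde B=\min\{B,\rho\}$.

The number $\xi_1$ depends on $g$, so we need (5.3) uniformly in $\xi_1$. The operators $P$, $B$ and $\tilde B/\rho$ are diagonal in an eigenbasis of $D$, with entries in $[0,1]$. Each ratio of two entries of $B$ is monotone in $\xi_1$. Hence all these entries are continuous and piecewise monotone in $\xi_1$, with $O(n^2)$ pieces. They can be approximated within $n^{-2}$ using $n^{O(1)}$ values of $\xi_1$. A union bound gives, with constants independent of $C_1$ and with $c_*=(\bar P-P)e$,
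$$\begin{gathered}\|Bg\|_{4p}\le C\sqrt{n/r}\,r^{1/(4p)},\qquad|\langle g,P\hat u\rangle|+|\langle g,\bar P\hat v\rangle|\le C\sqrt{\log n},\\ \|\tilde Bg\|\ge\tfrac12\|\tilde B\|_{HS}-C\rho\sqrt{\log n},\qquad|\langle g,\tilde Bc_*\rangle|\le C\|\tilde B\|_{HS}\sqrt{\log n}.\end{gathered}\tag{5.9}$$
For the last estimate, note that $c_*$ is a combination of the frame elements with coefficients in $[-1,1]$. Thus $\|\tilde Bc_*\|\le\min\{\|b\|,\|\tilde B\|_{HS}\}$.

*Step 3: the operator $B$.* We claim that
$$\|b\|^2\le C(r/n)\|B\|_{HS}^2,\qquad\|b\|^2\le C\big(r\sqrt\mu+r^{3/4}\big).\tag{5.10}$$
We first prove this with $\xi$ in place of $\xi_1$. Write
$$\xi x-s=(\xi-1)e+\theta\sqrt r\,h,\qquad\text{where }\theta^2\ge\xi\|u\|\|v\|/r .$$
The numbers $\eta_i=(\xi x_i-s_i)/\theta$ are a translate of the eigenvalues of $\sqrt r\,h$, so Lemma 8 controls their distribution.

The first inequality in (5.10) is immediate in case (a), because $\|b\|\le\|B\|_{HS}$. In case (b) it suffices to show $\|B\|_{HS}^2\ge cn$. Here $|\eta_i-\eta_j|\le C$, and
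$$|1-2P_{ij}(\xi)|=\frac{|\xi x_i-s_i+\xi x_j-s_j|}{\xi x_i+s_i+\xi x_j+s_j}\le\frac{|\eta_i+\eta_j|}{|\eta_i|+|\eta_j|}.$$
Fix a small $\eta>0$ and let $I_\pm=\{i:\pm\eta_i\ge\eta\}$. If both sets have at least $\eta r$ elements, the pairs in $I_+\times I_-$ give the claim.

Otherwise one of the two sets contains all but $C\eta r$ indices. On that set the $\eta_i$, and hence the $x_i$, are within constant factors of each other. The same is then true of the $P_{ij}$, and of the $1-P_{ij}$. For $\eta$ small, (5.7) forces both families to be bounded below. The claim follows.

The second inequality needs proof only for small $\mu$. We have $\|s\|\ge\|\Pi_He\|\ge c\sqrt r$, while $\|s\|_4\le Cr^{1/4}$ by Step 1. So at least $cr$ indices have $s_i\ge c$, and for them $x_i\le1/2$. Thus $\|u\|\ge c\sqrt r$, and likewise $\|v\|\ge c\sqrt r$. By Lemma 8,
$$\sum_iP_{ii}(\xi)\big(1-P_{ii}(\xi)\big)=\sum_i\frac{\xi\mu}{\theta^2\eta_i^2+4\xi\mu}\le\sum_i\frac{C\mu}{\eta_i^2+\mu}\le C\big(r\sqrt\mu+r^{3/4}\big).$$

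It remains to pass from $\xi$ to $\xi_1$. All entries of $P(t)$ decrease in $t$. By (5.7), $\|b\|^2$ therefore changes by at most $C\sqrt{n\log n}$, which suffices in case (a).

In case (b), the derivative of $P_{ij}$ in $\log t$ is $-P_{ij}(1-P_{ij})$, and the logarithm of $P_{ij}(1-P_{ij})$ is 1-Lipschitz in $\log t$. Since $\|B\|_{HS}^2\ge cn$ at $t=\xi$, (5.7) forces $|\log(\xi_1/\xi)|\le1$. All entries of $B$ then change by bounded factors. This proves (5.10).

*Step 4: the coefficients $\alpha_1,\alpha_2$.* Since $P_{ij}\le\max\{P_{ii},P_{jj}\}$, (5.7) gives $\sum_iP_{ii}\ge c_0r$ for some constant $c_0>0$. If $\mu/\xi_1\le c_0/8$, the indices with $x_i<1/2$ contribute at least $c_0r/2$ to this sum, and for them $|\hat u_i|\ge c/\sqrt r$. Otherwise $P_{ii}\ge c$ on the indices in (5.5). In both cases $\langle P\hat u,\hat u\rangle\ge c$. Symmetrically, $\langle\bar P\hat v,\hat v\rangle\ge c$.

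Insert (5.8) into $\langle\dot x,\hat v\rangle=0$ and $\langle\dot s,\hat u\rangle=0$. Multiply by $\alpha_2$ and $-\alpha_1$, after removing the positive prefactors, and add. The cross terms cancel because $\hat u\perp\hat v$, leaving
$$\alpha_1^2\langle P\hat u,\hat u\rangle+\alpha_2^2\langle\bar P\hat v,\hat v\rangle=\langle b,\alpha_1\hat u-\alpha_2\hat v\rangle-\sigma\langle g,\alpha_1P\hat u+\alpha_2\bar P\hat v\rangle .$$
By (5.9),
$$|\alpha_1|+|\alpha_2|\le C\big(\|b\|+\sigma\sqrt{\log n}\big).\tag{5.11}$$

*Step 5: the coefficient $\sigma$.* Put $Z=\sigma\|\tilde B\|_{HS}$. Since $\|\tilde B\|_{HS}\ge\rho\sqrt d$, (5.9) and (5.11) give, for $C_1$ large enough,
$$\|z\|\ge\|\tilde B\zeta\|\ge Z/4-C\|b\| .$$
On the other hand, $\langle d_x,d_s\rangle=0$ reads $\|z\|^2=\|b\|^2+\langle z,c_*\rangle$. The vector $z-\tilde B\zeta$ has norm at most $\|z\|$ and is orthogonal to all but at most $d$ frame elements. Hence
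$$\|z\|^2\le\|b\|^2+\sqrt d\,\|z\|+\langle\zeta,\tilde Bc_*\rangle\le C\|b\|^2+\sqrt d\,\|z\|+CZ\sqrt{\log n}.$$
The two estimates imply
$$\|z\|+Z\le C\big(\|b\|+\sqrt{\log n}\big).\tag{5.12}$$

If $\|b\|^2\le2d$, then $\|z\|_{4p}\le\|z\|\le C\sqrt{\log n}$. Otherwise $\|\tilde B\|_{HS}^2\ge\|B\|_{HS}^2-d\ge\frac12\|B\|_{HS}^2$. In that case (5.10)–(5.12) give $\sigma\le C\sqrt{r/n}$ and $|\alpha_1|+|\alpha_2|\le C\sqrt r$. Using (5.4) and (5.9), we obtain in both cases
$$\|z\|_{4p}\le Cr^{1/(4p)}.$$

*Step 6: conclusion.* By (5.8) and (2.1), $\|y\|_{2p}\le Cr^{1/(2p)}$, so $\operatorname{tr}|y|^{2p-1}\le Cr$. Moreover $y=b^2+z\circ c_*-z^2$. By (5.10) and (5.12),
$$\operatorname{tr}|y|\le\|b\|^2+\sqrt r\,\|z\|+\|z\|^2\le Cr\big(\mu^{1/4}+r^{-1/8}\big).$$
The lemma follows from $(\operatorname{tr}|y|^p)^2\le\operatorname{tr}|y|\cdot\operatorname{tr}|y|^{2p-1}$. $\square$

### 5.3 Iteration bounds

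**Theorem 2.** *Fix $k$ and $\delta$, and assume (a) or (b) and $\delta n\le m\le(1-\delta)n$. The number $N$ of iterations of Algorithm 1 on (5.1), started at $(e,e,1)$, satisfies*
$$\mathbb EN\le C\,r^{1/(2k+2)}\big(1+r^{-1/(32k+32)}\log\varepsilon^{-1}\big).$$

*Proof.* By (3.1), $\varphi_k\le r^{k+1}$ always. Lemma 9 with $A_0=k+1$ therefore gives $\mathbb E\varphi_k\le Cr(\mu^{1/8}+r^{-1/16})$. By Theorem 1 and Jensen's inequality,
$$\mathbb EN\le C\sum_{j=0}^{\lceil\log\varepsilon^{-1}\rceil}\big(r\exp(-j/8)+r^{15/16}\big)^{1/\nu}.$$
Summing gives the claim. $\square$

For the lower bound we show that the path twists in $k+1$ independent directions. Let $x^{[j]}\in H$ and $s^{[j]}\in H^\perp$ solve (3.3) at the starting point. They are the Taylor coefficients of $t\mapsto(x(1-t),s(1-t))$. Put $a_j=x^{[j]}+s^{[j]}$.

**Lemma 10.** *For each fixed $j$, with probability tending to one as $r\to\infty$, the distance from $a_j$ to $\operatorname{span}\{a_1,\dots,a_{j-1}\}$ is at least $c\sqrt r$.*

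*Proof.* Let $\mathcal U_j=\operatorname{span}\{x^{[i]},s^{[i]}:i\le j\}$, and let $a_j^\perp$ be the component of $a_j$ orthogonal to $\mathcal U_{j-1}$. We prove $\|a_j^\perp\|\ge c\sqrt r$ by induction, starting from $a_1=-e$.

Condition on the coefficients of order less than $j$. They determine $a_j$. By rotation invariance, $H\cap\mathcal U_{j-1}^\perp$ is then uniformly distributed in $\mathcal U_{j-1}^\perp$. Hence
$$(2\Pi_H-I)a_j^\perp=\pi_ja_j^\perp+\gamma_jg_j,\qquad\gamma_j=(1-\pi_j^2)^{1/2}\|a_j^\perp\| .$$
Here $\pi_j=(\ell-m)/n+o(1)$ in probability, and $g_j$ is an independent uniform unit vector orthogonal to $\mathcal U_{j-1}$ and $a_j$. Thus $\gamma_j\ge c\sqrt r$ and $\mathcal U_j=\mathcal U_{j-1}+\operatorname{span}\{a_j,g_j\}$.

For $j=1$, we have $a_2\equiv\gamma_1^2g_1^2/4$ modulo $\operatorname{span}\{e,g_1\}$. By Lemma 8, every monic quadratic has modulus at least $c$ at half of the eigenvalues of $\sqrt r\,g_1$. So $\|a_2^\perp\|\ge c\sqrt r$.

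For $j\ge2$, let $R$ be the traceless part of the operator $L_{\sqrt r g_1}$. By (3.3),
$$a_{j+1}\equiv\zeta+\frac{\gamma_1\gamma_j}{2\sqrt r}\,Rg_j\pmod{\mathcal U_j},$$
where $\zeta$ does not depend on $g_j$. The eigenvalues of $\sqrt r\,g_1$ have mean 0 and variance 1. The Peirce decomposition therefore gives $\|R\|_{HS}^2\ge cn$ in both cases (a) and (b). Also $\|R\|\le Cr^{1/4}$ by Lemma 8.

Concentration on the sphere gives $\|Rg_j\|\ge c$ with probability tending to one. The number $\langle Rg_j,g_j\rangle$ has second moment $O(\|R\|^2/n)=o(1)$. So do the projections of $g_j$ and $Rg_j$ onto $\mathcal U_{j-1}+\operatorname{span}\{a_j,\zeta\}$, a space of bounded dimension. Thus $Rg_j$ is at distance at least $c$ from $\mathcal U_j+\mathbb R\zeta$, and $\|a_{j+1}^\perp\|\ge c\sqrt r$. $\square$

**Theorem 3.** *Under the assumptions of Theorem 2, fix $\beta\in(0,1)$. There is $c=c(k,\delta,\beta)>0$ such that the following holds with probability tending to one as $r\to\infty$. Let a continuous curve in $\mathcal N(\beta)$ join $(e,e,1)$ to a point with $\mu\le1/2$. Suppose that it consists of $N$ pieces, and that the $(x,s)$-part of each piece lies in an affine subspace of dimension at most $k$. Then*
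$$N\ge c\,r^{1/(2k+2)}.$$

*Proof.* Lemma 9 bounds the expected measure of the set of $\tau\in[-2,2]$ with $\varphi_{k+2}>Cr$ by $O(n^{-A_0})$. By (3.1) and Markov's inequality, w.h.p. $\int_{-2}^2\varphi_{k+2}\,d\tau\le Cr$.

For $j\le k+2$, the derivatives $X_j'$ and $S_j'$ are combinations of monomials of weight at most $k+3$. So are $X_j$ and $S_j$ for $j\ge2$, while $\|X_1\|,\|S_1\|\le\sqrt r$. Lemmas 3 and 4, applied with order $k+2$, bound the integrals of all their squared norms over $[-1,1]$ by $Cr$. Hence, for $|\tau|\le1$,
$$\|X_j(\tau)\|\le C\sqrt r,\qquad\|X_j(\tau)-X_j(0)\|\le C\sqrt{r|\tau|},\tag{5.13}$$
and likewise for $S_j$.

Put $a_j(\tau)=(-1)^j(X_j+S_j)/j!$, so that $a_j(0)=a_j$. By Lemma 10 and (5.13), there is a constant $c_1\in(0,1/2)$ such that
$$\Big\|\sum_{j=1}^{k+1}\lambda_ja_j(\tau)\Big\|\ge c\sqrt r\max_j|\lambda_j|\qquad(\lambda\in\mathbb R^{k+1},\ -c_1\le\tau\le0).\tag{5.14}$$

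Let $T=C_2r^{-1/\nu}$. Suppose that the parameter values of one piece cover an interval $[(1-T)\mu,\mu]\subset[\exp(-c_1),1]$. Since $\int_{-2}^2\|w\|_\infty^{\nu+2}d\tau\le Cr$, the integral of $\|w\|_\infty$ over the corresponding $\tau$-interval is at most
$$C\,T^{(\nu+1)/(\nu+2)}r^{1/(\nu+2)}=o(1).$$
By (4.1), $\|G(\tau_1)^{-1}G(\tau_2)\|\le2$ for all $\tau_1,\tau_2$ in that interval.

Take $G=G(\log\mu)$, and consider the linear map $(x,s)\mapsto\mu^{-1/2}(G^{-1}x+G^*s)$. Let $a(t)$ be the image of the central point with parameter $(1-t)\mu$. By (5.13),
$$\Big\|a(t)-2e-\sum_{j=1}^{k+1}a_j(\log\mu)\,t^j\Big\|\le C\sqrt r\,T^{k+2}\qquad(0\le t\le T).$$
By Lemma 2, $a(t)$ is within distance $C$ of the image of the piece. That image lies in an affine subspace of dimension at most $k$.

Choose a unit vector $z$ in the span of $a_1(\log\mu),\dots,a_{k+1}(\log\mu)$ that is orthogonal to the directions of this subspace. Then $\langle z,a(t)\rangle$ varies by at most $C$ on $[0,T]$. By (5.14), its Taylor polynomial of degree $k+1$ has a nonconstant coefficient of modulus at least $c\sqrt r$. That polynomial varies by at least $c\sqrt r\,T^{k+1}$ on $[0,T]$. Therefore
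$$c\,C_2^{k+1}\le C+o(1),$$
which is false for a large constant $C_2$.

So no piece covers such an interval. Since the pieces together cover $[\exp(-c_1),1]$, we get $N\ge c/T$. $\square$

By Lemma 1, the trajectory of Algorithm 1 stays in $\mathcal N(1/2)$, and each iteration contributes two pieces of the kind in Theorem 3. This gives our final statement.

**Corollary 2.** *Under the assumptions of Theorem 2, let $\exp(-r^{1/(32k+32)})\le\varepsilon\le1/2$. Then Algorithm 1 takes $\Theta(r^{1/(2k+2)})$ iterations in expectation. With ellipses it takes $\Theta(r^{1/6})$. With probability tending to one, every polygonal trajectory in $\mathcal N(\beta)$, for fixed $\beta<1$, needs $\Omega(r^{1/4})$ segments to halve $\mu$.*

## 6 Concluding remarks

The product of the primal and dual tangents, which governs line search, also bounds the cost of arc search of every fixed order on every monotone SCLCP. For the Gaussian problems of Section 5 the resulting bound is tight up to constants in the stated accuracy range. Each additional order lowers the exponent of the rank, and the exponent tends to zero.

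The worst-case order $\sqrt r$ is not improved here, and we have not optimized the dependence of the constants on $k$. The lower bound concerns Frobenius neighborhoods only. We leave open the average behavior of the wide-neighborhood algorithm of [12], and the case of semidefinite problems with $m=o(n)$ constraints.
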